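\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{example}{Example}

\newcommand{\A}{\mathfrak A}
\newcommand{\B}{\mathfrak B}
\newcommand{\Link}{\mathsf{Link}}
\newcommand{\mini}{{\downarrow}}
\newcommand{\co}{\sim^{\star}}
\newcommand{\nco}{\not\sim^{\star}}
\newcommand{\Ball}{\mathrm{Ball}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\nx}{\mathit{next}}
\newcommand{\pv}{\mathit{prev}}
\newcommand{\rd}{\mathit{read}}
\newcommand{\fv}[1]{\langle #1\rangle}

\title{When Protein Complexes Fall Apart:\\ A Decidability Dichotomy for Minimal Change}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We add a same-complex predicate to the logic of Husson and Krivine for protein interactions, over transitions that neither create nor destroy proteins. Let $\gamma$ be a Boolean condition on which of finitely many named proteins end up in the same complex. We ask when one can decide what holds in all change-minimal models of $\phi\wedge\gamma$. Here $\phi$ is any deducible formula, and queries are Boolean combinations of deducible formulas and same-complex atoms. The problem is decidable exactly when $\gamma$ survives the splitting of complexes and the relation ``these two complexes must not merge'' is transitive on distinct complexes. Thus ``$z$ ends up apart from $x$'' is decidable, ``$z$ ends up apart from $x$ and from $y$'' is not, and ``$x,y,z$ end up pairwise apart'' is decidable again. Minimal models may contain arbitrarily many changes, and the algorithm rests on the irrelevant vertex theorem of Robertson and Seymour.
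\end{abstract}

\section{Introduction}

Many experiments on protein interactions do not see individual bonds. A co-immunoprecipitation assay, for instance, reports that two proteins belong to one complex, possibly through unknown intermediaries. Comparing two such assays yields knowledge of the following form:
\begin{quote}
\emph{After stimulation, the kinase is no longer in complex with the adaptor.}
\end{quote}

Husson and Krivine \cite{HK} designed a logic in which observations about proteins can be accumulated and then turned into a parsimonious model. Formulas describe transitions between two mixtures, and $\mini\phi$ selects the models of $\phi$ that make no unnecessary change. Their deduction rules generate formulas with decidable satisfiability and validity. The proof confines the changes of a minimal model to a bounded neighbourhood of the proteins named by the formula, and then translates into the $\exists^*\forall^*$ fragment.

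Both steps fail for the sentence above. Breaking a complex may require deleting any number of bonds, at any distance from the named proteins. Moreover, the $\exists^*\forall^*$ fragment over transitions becomes undecidable with a single same-complex atom (Section~\ref{s:assoc}). We show that some observations about complexes can nevertheless be minimised and queried, and we classify those of the form described next.

\paragraph{Overview}
We write $x\co y$ when $x$ and $y$ are in the same complex after the transition. Throughout, no protein is created or destroyed. Fix a Boolean combination $\gamma$ of atoms $x_i\co x_j$. The problem is to decide whether $\mini(\phi\wedge\gamma)$ entails $\psi$, where $\phi$ is deducible and $\psi$ is a Boolean combination of deducible formulas and $\co$-atoms. Deducible formulas may contain universal axioms on the initial mixture, invariants, and nested uses of $\mini$.

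Call two complexes \emph{in tension} if merging them would falsify $\gamma$. Theorem~\ref{t:main} says that the problem is decidable if splitting a complex never falsifies $\gamma$ and tension is transitive on distinct complexes. It is undecidable for every other $\gamma$.

\begin{example}
Take two strands of proteins joined by $m$ rungs, one running from $x$ to $x'$ and the other from $z$ to $z'$. Deleting all the rungs gives a model of $\mini(z\nco x)$ with $m$ changes.

Suppose we ask whether some minimal model keeps $x'$ with $x$ and $z'$ with $z$, under given universal axioms on the initial mixture. We are asking for two disjoint paths. Every bond between the two final complexes has a reason to break, so any two disjoint paths will do. We may therefore reroute the paths and discard the proteins they no longer use. Graph minor theory shows that this ends with a mixture of bounded treewidth.

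Now minimise $z\nco x\wedge z\nco y$. A bond between the complexes of $x$ and $y$ has no reason to break. So if these complexes are distinct, they never touched. A strand through $y$ that shadows the strand through $x$ then prevents rerouting, and the rungs can be made to carry a computation.
\end{example}

\paragraph{Structure of the paper}
Section~\ref{s:prelim} recalls transitions and change minimisation. Section~\ref{s:complex} defines complexes and tension. Section~\ref{s:rules} gives the deduction rules and states the main theorem. Its decidable half is proved in Section~\ref{s:dec} and its undecidable half in Section~\ref{s:undec}. Earlier work is discussed in Section~\ref{s:related}.

\section{Preliminaries}\label{s:prelim}

\paragraph{Transitions}
We use the forests of linked bounded trees of \cite{HK}. A signature has finitely many unary child functions, a function $\mathit{parent}$, unary \emph{static names}, and \emph{dynamic} symbols, namely unary \emph{labels} and the binary symbol $\Link$. Each dynamic symbol has a starred copy. The formula $\phi^\star$ is obtained by starring the dynamic symbols of $\phi$, and $\fv\phi$ is the set of free variables of $\phi$.

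Given a height bound $n$, a \emph{transition} is a finite or infinite structure with two properties. First, the functions describe a forest of trees of height at most $n$, where a function with nowhere to go returns its argument. Second, $\Link$ and $\Link^\star$ are symmetric and functional. The unstarred dynamic symbols form the \emph{precondition} and the starred ones the \emph{postcondition}. All structures below are transitions.

We omit the presence predicates of \cite{HK}. This amounts to assuming that every node is present both before and after the transition.

The trees are called \emph{proteins}. A link between two different proteins is a \emph{bond}. The \emph{own state} of a protein consists of its labels and the links among its own nodes. The \emph{protein graph} of $\A$ joins two proteins if they are bonded in the precondition or in the postcondition. In this graph, $\Ball_\A(S,d)$ is the set of proteins at distance at most $d$ from a set $S$ of proteins. When an assignment is understood, a set of variables stands for the proteins containing their values. The size of a protein, and hence the degree of the protein graph, is bounded in terms of the signature and $n$. We write $\A|U$ for the substructure induced by a set $U$ of proteins.

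\paragraph{Change minimisation}
A \emph{change} is a label on a node, or a link, that is present in exactly one of the precondition and the postcondition. It \emph{involves} the proteins of the nodes concerned. We write $\B\trianglelefteq\A$ if the two transitions have the same nodes, static data and precondition, and every change of $\B$ is a change of $\A$. The strict order is $\vartriangleleft$. Then $\A,\mu\models\mini\phi$ means that $\A,\mu\models\phi$ and no $\B\vartriangleleft\A$ has $\B,\mu\models\phi$.

\section{Complexes and tension}\label{s:complex}

A \emph{pre-complex} is a connected component of the graph formed by the proteins and the bonds of the precondition. A \emph{post-complex} is defined likewise from the postcondition. The atoms $x\sim y$ and $x\co y$ say that $x$ and $y$ lie in the same pre-complex and in the same post-complex, respectively.

A \emph{complex constraint} $\gamma(x_1,\dots,x_k)$ is a Boolean combination of atoms $x_i\co x_j$. Its truth depends only on the partition of the variables induced by $\co$. A partition is \emph{allowed} if it satisfies $\gamma$, and \emph{forbidden} otherwise.

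\begin{definition}
The constraint $\gamma$ is a \emph{dissociation} if every refinement of an allowed partition is allowed. Two blocks of an allowed partition are \emph{in tension} if merging them gives a forbidden partition. A dissociation is \emph{transitive} if, in every allowed partition, ``equal or in tension'' is an equivalence relation on the blocks.
\end{definition}

In a model of $\gamma$, two post-complexes are in tension if merging them falsifies $\gamma$. A post-complex containing no $x_i$ is in tension with no other. So for a transitive dissociation, ``equal or in tension'' is an equivalence relation on all post-complexes.

\begin{example}
The constraint ``$x_1,\dots,x_k$ occupy at least $m$ post-complexes'' is a transitive dissociation. If there are exactly $m$ blocks then any two are in tension, and if there are more then none are.

A disjunction $\gamma_1\vee\gamma_2$ of transitive dissociations is again one. Let $X,Y,Z$ be distinct blocks of a partition $\pi$, and suppose that merging $X,Z$ and merging $Y,Z$ each falsify both $\gamma_i$. Then merging $X,Y$ falsifies $\gamma_i$, by transitivity if $\pi$ satisfies $\gamma_i$ and by closure under refinement if it does not.
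\end{example}

\section{Deduction rules}\label{s:rules}

We use a slightly more liberal form of the calculus of \cite{HK}, which also admits $\sim$. A formula $\iota$ is \emph{local to $x$} if it is built, using $\wedge$, $\vee$ and universal quantifiers on variables other than $x$, from:
\begin{itemize}
\item literals for equality and static names;
\item unstarred label and link literals whose only variable is $x$;
\item literals $\neg\Link(t,u)$ in which $t$ or $u$ is a term in $x$.
\end{itemize}
A \emph{guard} $\alpha(x,y)$ is an atom for $=$, $\Link$ or $\Link^\star$ between a term in $x$ and a term in a different variable $y$. In the judgement $V\vdash\phi$, the set $V\subseteq\fv\phi$ contains the \emph{protected} variables.
\begin{gather*}
\frac{L\text{ a literal without starred symbols}}{\emptyset\vdash L}\ \textsc{Static}
\qquad
\frac{L\text{ a starred label or link literal}}{\fv L\vdash L}\ \textsc{Dynamic}
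\\[1ex]
\frac{\iota\text{ local to some }x}{\emptyset\vdash\iota\wedge\iota^\star}\ \textsc{Invariant}
\qquad
\frac{V_1\vdash\phi_1\quad V_2\vdash\phi_2\quad \oplus\in\{\wedge,\vee\}}{V_1\cup V_2\vdash\phi_1\oplus\phi_2}\ \textsc{Bool}
\\[1ex]
\frac{V\vdash\phi\quad y\notin V}{V\vdash\forall y.\,\phi}\ \textsc{Forall}
\qquad
\frac{V\vdash\phi}{\fv\phi\vdash\mini\phi}\ \textsc{Circumscribe}
\\[1ex]
\frac{V\vdash\phi\qquad \chi\text{ is }\exists y.\,\alpha(x,y)\wedge\phi\ \text{ or }\ \forall y.\,\alpha(x,y)\to\phi}{(V\cup\{x\})\setminus\{y\}\vdash\chi}\ \textsc{Guard}
\end{gather*}

A formula deducible by these rules is an \emph{observation}. Observations may contain $\sim$ but not $\co$.

In the absence of presence predicates, every formula deducible in \cite{HK} is equivalent to an observation. The judgements there also carry a radius, which we drop, and the vacuous guards there correspond to \textsc{Forall}. The invariant rule there requires a derivation of $\iota^\star$ with protected set $\{x\}$ and radius $0$. Such a derivation can neither introduce an existential quantifier nor bind a protected variable, since either step raises the radius. So $\iota$ is local to $x$.

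A \emph{query} is a Boolean combination of observations and atoms $x\co y$.

\begin{definition}
For a complex constraint $\gamma$, the problem $\Ent(\gamma)$ takes as input a signature, a height bound $n$, an observation $\phi$ and a query $\psi$. It asks whether $\A,\mu\models\mini(\phi\wedge\gamma)$ implies $\A,\mu\models\psi$ for all transitions $\A$ and assignments $\mu$.
\end{definition}

The three formulas may share variables, and each may have variables of its own.

\begin{theorem}\label{t:main}
Let $\gamma$ be a complex constraint.
\begin{enumerate}
\item If $\gamma$ is a transitive dissociation, then $\Ent(\gamma)$ is decidable, uniformly in $\gamma$. Every failed entailment has a finite countermodel.
\item Otherwise $\Ent(\gamma)$ is undecidable, and remains so over finite transitions. This holds already for $n=1$ and one fixed signature, with $\phi$ a $\mini$-free formula deducible in \cite{HK} and $\psi$ a Boolean combination of $\co$-atoms.
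\end{enumerate}
\end{theorem}

\begin{corollary}
Let $H$ be a simple graph on $\{1,\dots,k\}$ without isolated vertices, and let $\gamma_H=\bigwedge_{ij\in E(H)}x_i\nco x_j$. Then $\Ent(\gamma_H)$ is decidable if and only if $H$ is complete.
\end{corollary}

\begin{proof}
The constraint is a dissociation. If $H$ is complete, only the discrete partition is allowed, and any two of its blocks are in tension. If $H$ has an induced path on three vertices, the discrete partition violates transitivity. In the remaining case $H$ is a disjoint union of at least two cliques. Choose edges $ij$ and $i'j'$ in different cliques. The partition whose only nontrivial block is $\{x_j,x_{j'}\}$ is allowed. That block is in tension with $\{x_i\}$ and with $\{x_{i'}\}$, which are not in tension with each other.
\end{proof}

\section{Proof of Theorem~\ref{t:main}: decidability}\label{s:dec}

Section~\ref{s:protect} shows that, far from the variables, a minimal model only deletes bonds between complexes in tension. Section~\ref{s:witness} bounds the number of proteins needed to witness the truth value of an observation. Section~\ref{s:reroute} reconnects these proteins inside a graph of bounded treewidth. Section~\ref{s:assemble} turns that graph into a minimal model.

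``Bounded'' always means bounded by a number computable from the signature, the height bound and the formulas at hand.

\subsection{Protection}\label{s:protect}

We adapt the notion of preservation from \cite{HK}. The main difference is that we allow further bonds to be deleted, as well as changes to be undone.

\begin{definition}
Let $\A$ and $\B$ have the same nodes, static data and precondition, and let $S$ be a set of proteins. We write $\A\to_S\B$ if the following hold.
\begin{itemize}
\item[(R1)] Each protein of $S$ has the same own state and the same bonds in both postconditions.
\item[(R2)] Each protein is kept or reset. It is \emph{kept} if, in the postcondition of $\B$, it has the own state and a subset of the bonds that it has in the postcondition of $\A$. It is \emph{reset} if, in the postcondition of $\B$, it has the own state and a subset of the bonds that it has in the precondition.
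\item[(R3)] If every change of $\A$ involves a protein of $S$, then $\B=\A$.
\end{itemize}
The set $S$ \emph{protects} $\phi$ in $\A,\mu$ if $\A,\mu\models\phi$ and $\A\to_S\B$ imply $\B,\mu\models\phi$.
\end{definition}

If $S\subseteq S'$, then $\A\to_{S'}\B$ implies $\A\to_S\B$. So any superset of a protecting set is protecting.

\begin{lemma}\label{l:local}
Let $\gamma$ be a dissociation and let $\A,\mu\models\mini(\phi\wedge\gamma)$. Suppose that $S$ protects $\phi$ in $\A,\mu$, and put $N=\Ball_\A(S,1)$. Then:
\begin{itemize}
\item[(a)] every change of $\A$ other than the deletion of a bond involves only proteins of $N$;
\item[(b)] every deleted bond with both ends outside $N$ joins two post-complexes in tension.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Form $\B$ by undoing all changes of own state outside $N$ and all creations of bonds with an end outside $N$. The proteins of $N$ are kept and the others are reset. In particular, the links at each node in the new postcondition all come from the postcondition of $\A$ or all come from the precondition, so $\B$ is a transition. No change involving $S$ has been undone, which gives (R1) and (R3). Hence $\B,\mu\models\phi$. The postcondition has gained no bond, so $\B,\mu\models\gamma$. By minimality, $\B=\A$.

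(b) Form $\B\vartriangleleft\A$ by restoring the bond. By (a), this is a transition in which the two end proteins are reset. All other proteins are kept, (R1) holds, and (R3) is vacuous. So $\B,\mu\models\phi$, and minimality gives $\B,\mu\not\models\gamma$.
\end{proof}

\begin{lemma}\label{l:protect}
If $V\vdash\phi$, there is a bounded $d$ such that $\Ball_\A(V,d)$ protects $\phi$ in every $\A,\mu$. Moreover, the models of $\mini\phi$ have boundedly many changes.
\end{lemma}

\begin{proof}
Suppose the first statement holds for $\phi$ with radius $d$. Apply Lemma~\ref{l:local} with $\gamma=\top$, for which no complexes are in tension. It shows that every change in a model of $\mini\phi$ involves a protein of $\Ball_\A(\fv\phi,d+1)$. This gives the second statement. By (R3), it also gives the first statement for $\mini\phi$, with radius $d+1$. We prove the first statement by induction on the derivation, and consider the remaining rules.

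Static literals do not depend on the postcondition, and dynamic literals are handled by (R1). Both have radius $0$. For \textsc{Bool} take the larger radius, and for \textsc{Forall} keep the radius.

For \textsc{Invariant}, fix the static data and the assignment. The truth of $\iota$ then depends only on the own state and the bonds of the protein of $x$, and it survives the removal of bonds. If that protein is kept, $\iota^\star$ holds in $\B$ because $\iota^\star$ holds in $\A$. If it is reset, $\iota^\star$ holds in $\B$ because $\iota$ holds in $\A$. The conjunct $\iota$ is unaffected.

For \textsc{Guard}, the variable $x$ is protected. By (R1), the guard has the same solutions $y$ in $\A$ and in $\B$. They lie in $\Ball_\A(\{x\},1)$, so it suffices to increase the radius by one.
\end{proof}

\subsection{Witnesses}\label{s:witness}

A nonempty set $U$ of proteins is \emph{faithful} if any two of its members that lie in one pre-complex of $\A$ also lie in one pre-complex of $\A|U$.

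\begin{lemma}\label{l:witness}
Let $V\vdash\phi$ and let $\A$ be a transition.
\begin{itemize}
\item[(a)] For each assignment $\mu$ of $V$ there is a set $W$ of boundedly many proteins with the following property. If $U\supseteq W$ is faithful, $\nu$ extends $\mu$ and takes its values in $\A|U$, and $\A,\nu\models\phi$, then $\A|U,\nu\models\phi$.
\item[(b)] If $\A,\nu\not\models\phi$, there is a set $W$ of boundedly many proteins, containing the values of the free variables, such that $\A|U,\nu\not\models\phi$ for all faithful $U\supseteq W$.
\end{itemize}
\end{lemma}

\begin{proof}
We prove both statements, for all $\A$, by induction on the derivation. Literals have the same value in $\A$ and $\A|U$, by faithfulness in the case of $\sim$. A formula $\iota\wedge\iota^\star$ is universal and first-order, so (a) needs no protein and (b) needs only the values of one falsifying assignment. For \textsc{Bool}, take the union of the sets that the induction provides.

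For \textsc{Forall}, the set in (a) is unchanged, since it does not depend on the unprotected variable $y$. In (b), choose a falsifying value of $y$ and take its protein together with its set. For \textsc{Guard}, the value of $x$ leaves boundedly many solutions $y$. Take their proteins and the sets provided for them.

It remains to treat $\mini\phi$, all of whose free variables are protected.

For (a), we may assume $\A,\mu\models\mini\phi$. By Lemma~\ref{l:protect}, $\A$ has boundedly many changes, so there are boundedly many $\B\vartriangleleft\A$. Let $W$ contain the proteins involved in changes, the set (a) for $\phi$ in $\A$, and the sets (b) for $\phi$ in all these $\B$. Then $\A|U$ satisfies $\phi$. The bonds leaving $U$ are unchanged in $\A$, so their ends carry no other link. Hence every transition strictly below $\A|U$ is $\B|U$ for some $\B\vartriangleleft\A$, and it falsifies $\phi$.

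For (b), if $\A,\nu\not\models\phi$ use the induction hypothesis. Otherwise some $\B\vartriangleleft\A$ satisfies $\phi$. Take the set (a) for $\phi$ in $\B$, the proteins of the free variables, and the proteins involved in one change of $\A$ that $\B$ lacks. Then $\B|U\vartriangleleft\A|U$, and $\B|U$ satisfies $\phi$.
\end{proof}

\subsection{Rerouting}\label{s:reroute}

We use the irrelevant vertex theorem in the following form.

\begin{theorem}[Robertson and Seymour \cite{RS13,RS22}]\label{t:rs}
There is a computable function $w$ with the following property. Suppose a finite graph has treewidth greater than $w(k)$, and at most $k$ pairwise vertex-disjoint paths in it are given. Then there are pairwise vertex-disjoint paths with the same pairs of ends that together miss some vertex.
\end{theorem}

An explicit bound $w(k)\le 2^{\mathrm{poly}(k)}$ follows from \cite[Theorem 1.3]{CGKTW}.

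\begin{lemma}\label{l:reroute}
Let $G$ be a possibly infinite multigraph, $G^\star$ a spanning subgraph, and $K$ a set of $k\geq1$ vertices. Let $\sigma$ and $\rho$ be the partitions of $K$ induced by the components of $G$ and of $G^\star$. Then there is a finite set $U\supseteq K$ such that:
\begin{itemize}
\item[(a)] the components of $G[U]$ induce $\sigma$ on $K$;
\item[(b)] $U$ is partitioned into sets $U_R\supseteq R$, for $R\in\rho$, with each $G[U_R]$ connected;
\item[(c)] $G[U]$ has treewidth at most $w(2k)+4k$.
\end{itemize}
\end{lemma}

\begin{proof}
Consider the finite forests $F\subseteq G$ containing $K$ such that:
\begin{itemize}
\item all vertices of degree at most one are in $K$;
\item the components of $F$ induce $\sigma$ on $K$;
\item the smallest subtrees of $F$ containing the blocks of $\rho$ are pairwise disjoint.
\end{itemize}
Such a forest exists. Span each block of $\rho$ by a finite tree in its component of $G^\star$, extend these disjoint trees to one finite tree in each component of $G$ that meets $K$, and prune the leaves outside $K$.

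Choose $F$ with as few vertices as possible, and let $U$ be its vertex set. Then (a) holds. For (b), start from the disjoint subtrees and repeatedly give an unassigned vertex to a part containing one of its neighbours.

For (c), let $K'$ consist of $K$ and the vertices of degree at least three in $F$. Then $|K'|\le2k$, and $F$ is a subdivision of a forest $F_0$ on $K'$. So $F-K'$ consists of fewer than $2k$ disjoint paths. Let $K''$ be $K'$ together with the one-vertex paths among them, so that $|K''|\le4k$. The other paths cover $G[U\setminus K'']$.

If this graph had treewidth greater than $w(2k)$, Theorem~\ref{t:rs} would replace those paths by disjoint paths with the same ends and fewer vertices in total. The result would be a smaller subdivision of $F_0$ in $G$. Every subdivision of $F_0$ satisfies the three conditions, so this contradicts the choice of $F$. Putting $K''$ back raises the treewidth by at most $4k$.
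\end{proof}

The parts $U_R$ may use edges outside $G^\star$, and we have no control over which parts are adjacent within a component of $G$. Transitivity is what makes this harmless.

\subsection{Main theorem, first part}\label{s:assemble}

\begin{lemma}\label{l:small}
Let $\gamma$ be a transitive dissociation, $\phi$ an observation and $\psi$ a query. If $\mini(\phi\wedge\gamma)\wedge\neg\psi$ has a model, then it has a finite model whose protein graph has bounded treewidth.
\end{lemma}

\begin{proof}
Let $\A,\mu$ be a model. The assignment $\mu$ is fixed and omitted below. Let $V$ be the set of all free variables of the three formulas, which we may assume nonempty. Let $\Phi$ consist of $\phi$ and the observations from which $\psi$ is built, and let $d$ be a radius given by Lemma~\ref{l:protect} for all of them. Put
\[
S=\Ball_\A(V,d),\qquad N=\Ball_\A(V,d+1),\qquad N^+=\Ball_\A(V,d+2).
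\]

\emph{Step 1: profiles.}
Call a change \emph{near} if it is a change of $\A$ involving a protein of $N$. Call it \emph{remote} if it is the deletion of a bond with both ends outside $N$, whether or not $\A$ deletes that bond. By Lemma~\ref{l:local}(a), all changes of $\A$ are near or remote.

For $U\supseteq N^+$, a transition is \emph{plain on $U$} if it has the nodes, static data and precondition of $\A|U$, and all its changes are near or remote. Its \emph{profile} consists of its set of near changes and one bit, which records whether it has a remote change. Every $\B\trianglelefteq\A$ is plain, and there are boundedly many profiles.

In a plain transition, the postcondition at the proteins of $N$ is determined by the near changes. By Lemma~\ref{l:local}(a), every other protein retains its own state and gains no bond. This has two consequences.

First, the near changes of a plain transition can be combined with any remote changes, on any $U\supseteq N^+$, and the result is a transition.

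Second, two plain transitions on the same set with the same profile are related by $\to_S$ in both directions. Indeed, the proteins of $N$ have identical postconditions and the others are reset. For (R3), either both transitions have a remote change or they are equal. All their bonds are bonds of $\A$, so $S$ contains their balls of radius $d$ around $V$. By Lemma~\ref{l:protect}, they agree on every formula of $\Phi$.

\emph{Step 2: the core.}
For each profile of a transition $\B\trianglelefteq\A$, choose one such transition as its representative. Let $\A$ represent its own profile. Let $K$ consist of $N^+$ and, for each representative:
\begin{itemize}
\item the sets given by Lemma~\ref{l:witness} for the truth values of the formulas of $\Phi$;
\item the two ends of one of its remote changes, if it has any.
\end{itemize}
The size of $K$ is bounded. We claim:
\begin{quote}
$(\ast)$ Let $U\supseteq K$ be faithful, let $\B\trianglelefteq\A$, and let $\B'$ be plain on $U$ with the same profile as $\B$. Then $\B$ and $\B'$ agree on $\Phi$.
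\end{quote}
To see this, let $\mathfrak C$ represent the profile. Then $\mathfrak C|U$ has that profile too. Now $\B$ agrees with $\mathfrak C$ by Step~1, $\mathfrak C$ agrees with $\mathfrak C|U$ by Lemma~\ref{l:witness}, and $\mathfrak C|U$ agrees with $\B'$ by Step~1.

Call a bond of the precondition \emph{outer} if it has an end outside $K$. Both its ends are then outside $N$. A \emph{core change} is a change of $\A$ other than the deletion of an outer bond. Core changes involve only proteins of $K$, and they include all near changes.

\emph{Step 3: the new transition.}
Let $G$ be the multigraph of outer bonds on all proteins of $\A$, and let $G^\star$ consist of the outer bonds that $\A$ does not delete. Lemma~\ref{l:reroute} gives $\sigma$, $\rho$, $U$ and the parts $U_R$.

The set $U$ is faithful. Indeed, each of its proteins is joined to $K$ in $G[U]$. Also, in both $\A$ and $\A|U$, the relation $\sim$ on $K$ is generated by $\sigma$ and the precondition bonds inside $K$.

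Each $R\in\rho$ lies in a single post-complex of $\A$. For a post-complex $C$ of $\A$ that meets $K$, put $C'=\bigcup_{R\subseteq C}U_R$. These sets partition $U$. Let $\A'$ be the plain transition on $U$ that makes the core changes and deletes exactly the outer bonds joining two different sets $C'$. Its protein graph has treewidth at most $w(2|K|)+5|K|$.

The sets $C'$ are the post-complexes of $\A'$. No bond of the postcondition joins two of them. Each of them is connected, because each $U_R$ stays connected and $\co$ on $K$ is generated in $\A$ by $\rho$ and the postcondition bonds inside $K$. In particular, $\A$ and $\A'$ agree on $\co$ over $K$.

Suppose $\A'$ deletes an outer bond between $U_R\subseteq C'$ and $U_{R'}\subseteq D'$, so that $C\ne D$. Then $G$ contains a path from $R$ to $R'$. By Lemma~\ref{l:local}(b), each bond of this path either survives in $\A$ or joins two post-complexes of $\A$ in tension. Since $C\neq D$ and $\gamma$ is transitive, we obtain:
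\begin{quote}
$(\ast\ast)$ If $\A'$ deletes an outer bond between $C'$ and $D'$, then $\A$ also deletes some outer bond, and $C$ and $D$ are in tension. Hence $C'$ and $D'$ are in tension in $\A'$.
\end{quote}

The transitions $\A$ and $\A'$ have the same near changes. If $\A$ has a remote change, then one lies inside $K$, and $\A'$ makes it too. If $\A'$ has a remote change, then so does $\A$, either because it is a core change or by $(\ast\ast)$. So their profiles are equal. By $(\ast)$ and the agreement on $\co$, we get $\A'\models\phi\wedge\gamma\wedge\neg\psi$.

\emph{Step 4: minimality.}
Suppose that some $\B'\vartriangleleft\A'$ satisfies $\phi\wedge\gamma$. If $\B'$ made all core changes, it would be obtained from $\A'$ by restoring outer bonds. By $(\ast\ast)$, its partition of the variables would be equal to or coarser than a forbidden one, which is impossible for a dissociation. So $\B'$ omits a core change.

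Define $\B$ on all proteins of $\A$ as follows. It makes the core changes of $\B'$. If $\B'$ deletes an outer bond, then $\B$ deletes the same outer bonds as $\A$. Otherwise $\B$ deletes no outer bond. By Step~1, $\B$ is a transition, and $\B\vartriangleleft\A$. By $(\ast\ast)$ it has the same profile as $\B'$, so $\B\models\phi$ by $(\ast)$.

The transitions $\B$ and $\B'$ have the same postcondition bonds inside $K$. If $\B'$ deletes no outer bond, then $\co$ on $K$ is generated in both by these bonds and $\sigma$. Otherwise it is generated in $\B$ by these bonds and $\rho$, while each $U_R$ is still connected in the postcondition of $\B'$. In either case the partition of the variables in $\B$ refines the one in $\B'$. Thus $\B\models\gamma$, contradicting the minimality of $\A$. Hence $\A'\models\mini(\phi\wedge\gamma)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}(1)]
Replace the functions by their graphs. Being a transition is first-order definable, and $\sim$ and $\co$ are definable in monadic second-order logic (MSO). Since links are functional, a transition below a given one is specified by finitely many sets of nodes: those at which each label changes, the ends of deleted links, and the ends of created links. Hence MSO is effectively closed under $\mini$, and $\mini(\phi\wedge\gamma)\wedge\neg\psi$ translates into MSO.

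Proteins have bounded size. So Lemma~\ref{l:small} gives a computable $t$ such that this formula, if satisfiable, has a finite model of treewidth at most $t$. Given an MSO formula and a number $t$, it is decidable whether the formula has a finite model of treewidth at most $t$ \cite{Cou,CE}.
\end{proof}

\section{Proof of Theorem~\ref{t:main}: undecidability}\label{s:undec}

Both reductions use a same-complex atom to obtain a path, and universal axioms to make that path spell out a computation.

\subsection{Queue machines}

A \emph{queue machine} has a finite set of instructions, a relation ``may follow'' on them, and a final instruction $q_f$. Each instruction $q$ has an output letter $\mathit{out}(q)$ and an input $\mathit{in}(q)$, which is a letter or the empty word. It \emph{reads} if its input is a letter. We require that an instruction that does not read may only be followed by one that does.

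A \emph{run} is a sequence $q_0\dots q_m$ in which $q_0$ does not read, each instruction may follow its predecessor, $q_m=q_f$, and $\mathit{in}(q_0)\cdots\mathit{in}(q_m)$ is a prefix of $\mathit{out}(q_0)\cdots\mathit{out}(q_m)$.

Such a machine can hold a Turing machine configuration in its queue and finite control. It rotates through the queue, performing one step and inserting one blank cell per rotation. Fix a machine that first guesses an input word, one letter per rotation, and then simulates a universal Turing machine on it. The following problem is then undecidable: given a nonempty sequence $u=u_0u_1\dots$ of non-final instructions, where $u_0$ does not read, is $u$ a prefix of a run?

Suppose that each protein carries exactly one instruction. For binary relations $\nx$ and $\rd$ on proteins and a protein $s$, let $\mathit{Run}_u$ consist of the following universal axioms.
\begin{itemize}
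\item[(Q1)] For $i<|u|$, a protein reached from $s$ by $i$ $\nx$-steps carries $u_i$. If $\nx(p,p')$, the instruction of $p'$ may follow that of $p$.
\item[(Q2)] If $\nx(s,p)$, then $\rd(p,s)$.
\item[(Q3)] Suppose $\rd(p,r)$ and $\nx(r,r')$. If $\nx(p,p')$ and $p'$ reads, then $\rd(p',r')$. If $\nx(p,p')$, $\nx(p',p'')$ and $p'$ does not read, then $\rd(p'',r')$.
\item[(Q4)] If $\rd(p,r)$, the input of $p$ is the output of $r$.
\end{itemize}
The relation $\nx$ occurs only in hypotheses.

\begin{lemma}\label{l:queue}
Let $s=p_0,\dots,p_h$ be a $\nx$-path in a model of $\mathit{Run}_u$. If $p_i$ is its $j$th reading protein, counting from $0$, then $j<i$ and $\rd(p_i,p_j)$. If $p_h$ carries $q_f$, the path spells a run with prefix $u$. Conversely, a run with prefix $u$, with exactly these $\nx$ and $\rd$ pairs, is a model of $\mathit{Run}_u$.
\end{lemma}

\begin{proof}
Since $p_0$ does not read, $j<i$. The first reading protein is $p_1$, and (Q2) applies to it. Consecutive reading proteins are one or two steps apart, so (Q3) carries the claim from $j$ to $j+1$. The second statement follows from (Q1) and (Q4). The converse is immediate from the axioms.
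\end{proof}

We take $n=1$ and six child functions $\pv,\nx,a_X,b_X,a_Y,b_Y$. There are static names for the instructions and for three \emph{sorts} $X,Y,Z$. Both formulas $\phi$ below include universal axioms saying that each root has six distinct children, called its \emph{sites}, and carries exactly one instruction and one sort. Free variables are required to be roots, and we identify a protein with its root. A \emph{track link} joins a $\nx$ site to a $\pv$ site.

Any universal formula without $\sim$ or starred symbols is deducible in \cite{HK}, using vacuous guards.

\subsection{Constraints that are not dissociations}\label{s:assoc}

Suppose $\gamma$ is not a dissociation. A refinement is reached by splitting one block at a time. So some allowed partition $\pi$ becomes a forbidden partition $\pi'$ when one block is split in two. Choose variables $s$ and $t$ of $\gamma$, one in each half. In this subsection, a \emph{rung} joins a $b_X$ site to an $a_X$ site. Let $\phi$ say the following.
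\begin{itemize}
\item[(A1)] Two variables of $\gamma$ are equal exactly when they are in the same block of $\pi'$. Those outside the two halves denote proteins with no link in the postcondition.
\item[(A2)] In both the precondition and the postcondition, every link is a track link or a rung, and no protein has links of both kinds.
\item[(A3)] The precondition has no track link.
\item[(A4)] In the postcondition, the $\nx$ site of $s$ is bound and its $\pv$ site is free. The protein $t$ carries $q_f$.
\item[(A5)] $\mathit{Run}_u$ holds. Here $\nx(p,p')$ means $\Link^\star(\nx(p),\pv(p'))$, and $\rd(p,r)$ means $\Link(b_X(p),a_X(r))$.
\end{itemize}

This formula is deducible in \cite{HK}, up to equivalence. The starred conditions in (A1) and (A4) are guarded, and (A2) is a conjunction of universally quantified invariants. Write (A5) as a set of clauses. Its only starred literals have the form $\neg\Link^\star(\nx(p),\pv(p'))$. Given (A3), such a literal is equivalent to the invariant $\iota\wedge\iota^\star$, where
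\[
\iota\;=\;\forall y.\ \Link(y,\nx(p))\to y\ne\pv(p').
\]
This invariant protects no variable, so the clauses can be universally quantified.

By (A1), a model of $\phi$ induces $\pi$ or $\pi'$, so it satisfies $\gamma$ exactly when $s\co t$. By (A2) and (A4), the post-complex of $s$ is a $\nx$-path starting at $s$. If this path contains $t$, Lemma~\ref{l:queue} gives a run with prefix $u$.

Conversely, a run with prefix $u$ gives a finite model of $\phi\wedge\gamma$. Take one protein for each step, with the rungs in the precondition only and the track links in the postcondition only. Add an isolated protein for each remaining block of $\pi'$. Below this finite model lies a minimal one.

Thus $\mini(\phi\wedge\gamma)$ entails $s\nco s$ if and only if $u$ is not a prefix of a run, whether or not transitions are required to be finite.

The formula $\phi$ is in the $\exists^*\forall^*$ fragment. So the same argument shows that satisfiability in this fragment becomes undecidable when one conjunct $s\co t$ is added.

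\subsection{Dissociations that are not transitive}

Now let $\gamma$ be a dissociation with an allowed partition $\pi$ and distinct blocks $X,Y,Z$, where $Z$ is in tension with both $X$ and $Y$, but $X$ is not in tension with $Y$. We use the same letters for the three sorts. For each $T\in\{X,Y,Z\}$, choose a variable $s_T$ in the block $T$ and a fresh variable $t_T$.

The formula $\phi$ is universal and has no starred symbol. In it, $\nx(p,p')$ means that a track link of the precondition leads from $p$ to $p'$.
\begin{itemize}
\item[(D1)] Every link is a track link between proteins of one sort, or a rung. Here a \emph{rung} joins site $c$ of a $Z$-protein $p$ to site $c$ of a $T$-protein $q$, where $T\in\{X,Y\}$ and $c\in\{a_T,b_T\}$. We then write $c(p,q)$.
\item[(D2)] The proteins $s_T$ and $t_T$ have sort $T$, and the $\pv$ site of $s_T$ is free. The protein $t_Z$ carries $q_f$. For $T\in\{X,Y\}$, we have $a_T(s_Z,s_T)$ and $a_T(t_Z,t_T)$.
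\item[(D3)] If $a_T(p,q)$, $\nx(p,p')$ and $\nx(q,q')$, then $a_T(p',q')$.
\item[(D4)] If $a_X(r,q)$ and $a_Y(r,q')$, then $b_X(p,q)\leftrightarrow b_Y(p,q')$ for all $p$.
\item[(D5)] The sites $b_X$ and $b_Y$ of a $Z$-protein that does not read are free.
\item[(D6)] $\mathit{Run}_u$ holds on the $Z$-proteins, with $s=s_Z$. In a hypothesis, $\rd(p,r)$ means $\exists q.\,a_X(r,q)\wedge b_X(p,q)$. In a conclusion, it means $\forall q.\,a_X(r,q)\to b_X(p,q)$.
\end{itemize}
The two meanings of $\rd(p,r)$ agree whenever the $a_X$ site of $r$ is bound. Let $\neg\psi$ say that $\co$ induces $\pi$ on the variables of $\gamma$, and that $s_T\co t_T$ for all three $T$.

\paragraph{From a run to a countermodel}
Given a run $q_0\dots q_m$ with prefix $u$, take three tracks $p^T_0,\dots,p^T_m$, where $p^T_i$ has sort $T$ and carries $q_i$. For $T\in\{X,Y\}$, add the rungs $a_T(p^Z_i,p^T_i)$. Add also $b_T(p^Z_i,p^T_j)$ whenever $q_i$ is the $j$th reading instruction. Assign $p^T_0$ to the variables of block $T$ and $p^T_m$ to $t_T$. Give each other block an isolated protein.

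Let the transition delete all rungs and change nothing else. It is finite and satisfies $\phi\wedge\gamma\wedge\neg\psi$. Restoring any nonempty set of rungs merges $Z$ with $X$ or with $Y$, which falsifies $\gamma$. So it is a minimal model of $\phi\wedge\gamma$.

\paragraph{From a countermodel to a run}
Take a model of $\mini(\phi\wedge\gamma)\wedge\neg\psi$, and let $C_T$ be the post-complex of $s_T$ and $t_T$. These three complexes are distinct. The empty set protects $\phi$. So by Lemma~\ref{l:local}, every change is the deletion of a bond between post-complexes in tension. It follows that each $C_T$ is connected by bonds of the precondition, and that
\begin{equation}\label{e:apart}
\text{no bond of the precondition joins $C_X$ to $C_Y$.}
\end{equation}
From now on, all links are those of the precondition.

We construct $\nx$-paths $s_T=p^T_0,\dots,p^T_h$ inside $C_T$, such that $a_T(p^Z_i,p^T_i)$ for $i\le h$ and $T\in\{X,Y\}$. For $h=0$ this is (D2). Given the paths up to $h$, the two meanings of $\rd$ agree on the $Z$-path, so Lemma~\ref{l:queue} applies to it. If some $p^Z_i$ carries $q_f$, we have the required run.

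Otherwise $t_Z$ is not on the $Z$-path. By (D2) and the functionality of links, $t_X$ and $t_Y$ are not on their paths either. So for each $T$, some bond leads from the $T$-path to another protein of $C_T$. We show that this bond is not a rung.

Consider a protein $p^Z_i$. Its $a$-sites lead into $C_X$ and $C_Y$. If it does not read, its $b$-sites are free. If it is the $j$th reading protein, then $b_X(p^Z_i,p^X_j)$ by Lemma~\ref{l:queue}, and $b_Y(p^Z_i,p^Y_j)$ by (D4). So none of its rungs leads into $C_Z$.

Consider a protein $p^X_i$. Its $a_X$ site leads into $C_Z$, and its sites $a_Y,b_Y$ are free. Suppose its $b_X$ site leads to a protein $p$. By (D4), $p$ is also bonded to $p^Y_i\in C_Y$. By \eqref{e:apart}, $p\notin C_X$. The argument for $p^Y_i$ is symmetric.

The bond is therefore a track link. The $\pv$ site of $s_T$ is free, so the bond leaves from the $\nx$ site of $p^T_h$. This gives $p^T_{h+1}\in C_T$ for each $T$, and (D3) supplies the new $a$-rungs.

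If the construction never stopped, the infinite $Z$-path would have no bond to any other protein of $C_Z$. It would then be all of $C_Z$ and would contain $t_Z$, which carries $q_f$. This is a contradiction, so there is a run with prefix $u$.

Thus the entailment fails exactly when $u$ is a prefix of a run, and it then fails on a finite transition. This completes the proof of Theorem~\ref{t:main}.\qed

\section{Related work}\label{s:related}

The closest work is \cite{HK}, from which we take the structures, the change order and the deduction rules. Section~\ref{s:protect} adapts its preservation argument, and Lemma~\ref{l:witness} plays the part of its translation into $\exists^*\forall^*$ and $\forall^*\exists^*$. That logic has no connectivity predicate. The operator $\mini$ is a form of McCarthy's circumscription \cite{McC}, with the order used in Winslett's updates \cite{Win}. Other decidable cases of circumscription are known in description logics \cite{BLW}.

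Immerman, Rabinovich, Reps, Sagiv and Yorsh \cite{IRRSY} showed that very limited uses of transitive closure make universal first-order logic undecidable. The idea of obtaining a path from reachability and completing it with universal axioms appears there. Our reductions have to realise it with undirected connectivity and within the deduction rules. For dissociations, it is minimality that prevents the path from taking shortcuts.

First-order logics with connectivity and disjoint-paths predicates have been studied for expressive power and model checking \cite{SSV,GST}, the latter with irrelevant vertices. In model checking the graph is given, whereas we quantify over all mixtures. Bounding the treewidth of a minimal example and then deciding an MSO theory is also the strategy used to compute excluded minors \cite{AGK}. Here the main extra work is to keep the smaller structure change-minimal.

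The boundary in Theorem~\ref{t:main} has a counterpart in graph algorithms. Finding a fixed number of disjoint paths with given ends takes polynomial time \cite{RS13}, while Bienstock's construction \cite{Bie} makes the problem NP-hard for two paths that must not be adjacent. Condition~\eqref{e:apart} is a non-adjacency requirement of this kind, and it arises from minimisation without being written in the formula.

\section{Conclusion and future work}

For transitions without creation or destruction, we have determined which complex constraints $\gamma$ make entailment from $\mini(\phi\wedge\gamma)$ decidable for all observations $\phi$: they are the transitive dissociations. This class is closed under disjunction but not under conjunction. A tool that collates observations must therefore test the accumulated constraint, which is a finite check on partitions.

We have not determined the complexity of the decidable cases. We have also not treated the creation and destruction of proteins, or occurrences of $\co$ under nested minimisations. Finally, the reduction of Section~\ref{s:assoc} depends on \textsc{Invariant}. We do not know whether entailment from $\mini(\phi\wedge x\co y)$ is decidable when that rule is removed.

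\end{document}
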